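# Exponentially Many Dispatch Thresholds in Hybrid Desalination Plants with Water and Electricity Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over one billing period, the optimal dispatch of a renewable-colocated water desalination plant (WDP) is known to have four renewable thresholds, two of which separate the import, net-zero and export modes. We determine how much of this structure survives over $N$ billing periods linked by a lossless battery and water tank, when water demand can bind and all data are known. Only the first period's renewable output is varied.

For time-invariant plants satisfying a nondegeneracy condition, we prove a dichotomy. If storage-free water output is monotone in renewables at every water price above the tariff, each period has at most two mode thresholds. Otherwise, for any positive storage capacities and large even $N$, some profile of net renewables and demands gives the last period $\Omega(2^{N/2})$ of them. The published base-case plant can have at least 4096 in one day.

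For plants with time-varying data, we also determine, within a factor $\sqrt2$ and rounding, how many monotone regions a policy needs in the worst case to lose at most $\delta$ in profit. The number is of order $\delta^{-1/2}$, and a horizon of $O(\log(1/\delta))$ periods already forces it.

## I. Introduction

Threshold policies let a plant respond to renewable generation by comparing one measurement with a few precomputed numbers. Alahmed, Botterud and Amin [1] derived such a policy for a WDP with two units. A thermal desalination plant (TDP) produces water and electricity together, and a reverse osmosis desalination plant (RODP) converts electricity into water. As renewables increase, the TDP turns down, the RODP turns up, and the plant passes once from import through net-zero to export. The first extension they propose is storage of water and electricity.

This paper shows that the small number of thresholds does not survive that extension. The obstruction is already present in the single-period solution. Because the two units move in opposite directions, their *total* water output can rise and then fall. Two renewable levels can therefore leave the same amount of water in the tank. A battery allows this two-to-one response to be composed with itself, doubling the number of thresholds every two periods.

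### A. Related Work

The policy of [1] has been extended to hydrogen production, with six thresholds and no storage [2]. With a single store, piecewise linear or quadratic value functions have a number of pieces linear in the input size; see Girard [3]. Girard also proves that for two electricity stores at one node, every breakline in the price plane is horizontal, vertical, or on a line through the origin. Monotone policies are known for two-bus storage networks [4]. Our positive results on mode thresholds use the standard lattice method of Topkis [5].

Exponentially long solution paths are known for network flows [6], parametric linear programs [7] and the Lasso [8]. Those constructions design the costs or the constraint matrix for each problem size. In our first lower bound, the plant, tariff and storage capacities are given and constant in time. Only renewables and demands are chosen. We know of no earlier exponential bound for this dispatch problem, or classification of the plants that admit one.

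Our second lower bound uses a designed plant whose optimal trajectory follows the tent map. Chaotic optimal trajectories are known in discounted growth models [9], [10]. Weighting successive tent maps by powers of $1/4$ is borrowed from Yarotsky's approximation of a parabola [11]. The matching upper bound is the classical chord estimate for convex functions [12].

### B. Main Contributions

1. **A dichotomy.** A nondegenerate time-invariant plant with both stores has either at most two mode thresholds per period or, in the worst case, exponentially many. Its storage-free dispatch decides which (Theorem 1). In this general statement, renewables are measured net of on-site load and may be negative.
2. **The plant of [1].** With positive renewables and even $N$, its worst-case count lies between $2^{N/2}$ and $2^{O(N)}$. Its first-period decision, which a receding-horizon controller implements, can have $2^{N/2-1}$ kinks (Theorem 3).
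3. **All four devices are needed.** Removing the TDP, the RODP or the tank restores the bound of two. Without the battery, the count is bounded independently of $N$ if the price responses have boundedly many monotone pieces (Proposition 1).
4. **The limit of approximation.** Let $L$ be the range of first-period renewables and $\Delta\pi$ that period's price spread. The worst-case number of regions of a $\delta$-optimal threshold policy lies between $\sqrt{L\Delta\pi/(8\delta)}$ and $\sqrt{L\Delta\pi/(4\delta)}$, up to rounding (Theorem 2). The lower bound uses time-varying TDP data and a time-of-use tariff, both allowed in [1].

### C. Major Symbols and Paper Organization

| Symbol | Description |
|---|---|
| $w_n^h,\ w_n^r$ | TDP and RODP water output in period $n$ |
| $b_n,\ v_n;\ B,\ V$ | Battery and tank levels; their capacities |
| $s_n,\ \mathcal W_n$ | Net renewables and water demand |
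| $z_n,\ y_n$ | Net electricity import and water delivery |
| $\pi_n^+,\ \pi_n^-,\ \pi^w$ | Import, export and water prices |
| $\mu_n,\ \lambda_n$ | Shadow prices of electricity and water |
| $\Theta_n$ | Number of mode thresholds of period $n$ |
| $[x]^+,\ [x]^-$ | $\max\{x,0\}$ and $\max\{-x,0\}$ |

Section II gives the model and §III the dichotomy. Section IV treats special technologies and approximate policies, §V treats the base-case plant, and §VI concludes. Proofs are in the Appendix.

## II. WDP Framework and Dispatch Problem

### A. WDP Resources

There are $N$ billing periods, each with one dispatch decision.

*1) TDP and RODP.* The TDP produces water $w_n^h\in[\underline w^h,\overline w^h]$ and electricity $w_n^h/\eta_n$ at cost $c_n(w_n^h)$, where $\eta_n>0$. The RODP produces water $w_n^r\in[\underline w^r,\overline w^r]$ using electricity $e(w_n^r)$. All limits are nonnegative. The functions $c_n$ and $e$ are increasing, strictly convex and continuously differentiable. In the notation of [1], $c_n=C_n^h\circ(f_n^h)^{-1}$ and $e=(f^r)^{-1}$.

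*2) Storage.* The levels after period $n$ are $b_n\in[0,B]$ and $v_n\in[0,V]$. Both stores are lossless, have no rate limits, and start and end full.

*3) Renewables.* The number $s_n\in\mathbb R$ is renewable generation net of any fixed on-site load.

### B. Profit-Maximizing WDP Dispatch

The net import and the water delivery are
$$
\begin{aligned}
z_n&=e(w_n^r)-w_n^h/\eta_n-s_n+b_n-b_{n-1},\\
y_n&=w_n^h+w_n^r-v_n+v_{n-1}.
\end{aligned}\tag{1}
$$
Let $\pi^w>0$, $0<\pi_n^-<\pi_n^+$ and $P_n(z)=\pi_n^+[z]^+-\pi_n^-[z]^-$. Within the limits above, the WDP solves
$$
\max\ \Pi=\sum_{n=1}^N\big[\pi^wy_n-P_n(z_n)-c_n(w_n^h)\big]
\quad\text{subject to } y_n\ge\mathcal W_n\ \text{ for all } n. \tag{2}
$$
Unlike [1], we do not assume that minimum output covers demand.

A *profile* consists of $s_2,\dots,s_N$ and nonnegative demands $\mathcal W_1,\dots,\mathcal W_N$ for which (2) is feasible. We fix a profile and vary $s:=s_1$. The feasible set is a polytope independent of $s$, and $\Pi$ is jointly concave in $s$ and the dispatch.

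The *mode* of period $n$ is the sign of $z_n$. Let $\Theta_n$ be the least $k$ such that the $s$-axis splits into $k+1$ intervals, on each of which optimal dispatches can be chosen with a constant mode in period $n$. In [1], $N=1$ and $\Theta_1=2$.

### C. Shadow Prices

For $\mu,\lambda>0$, define
$$
H_n(\mu,\lambda)=\max_{w^h,w^r}\Big\{\mu\big(w^h/\eta_n-e(w^r)\big)+\lambda(w^h+w^r)-c_n(w^h)\Big\},\tag{3}
$$
where the maximum is over the operating limits. The maximizer is unique and continuous in the prices. A unit strictly inside its limits, which we call *interior*, satisfies the corresponding equation
$$
c_n'(w^h)=\lambda+\mu/\eta_n,\qquad e'(w^r)=\lambda/\mu. \tag{4}
$$
Thus $H_n$ is convex and continuously differentiable. Its gradient $(E_n,W_n)$ consists of the two units' net electricity output and total water output.

**Lemma 1 (Optimality conditions).** *A feasible dispatch is optimal if and only if there are prices $\mu_n\in[\pi_n^-,\pi_n^+]$ and $\lambda_n\ge\pi^w$ such that:*

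- *(a) $(w_n^h,w_n^r)$ attains (3) at $(\mu_n,\lambda_n)$;*
- *(b) $\mu_n\in\partial P_n(z_n)$;*
- *(c) $y_n=\mathcal W_n$ if $\lambda_n>\pi^w$;*
- *(d) for $n<N$, a store is full after period $n$ if its commodity's price rises from period $n$ to $n+1$, and empty if that price falls.*

*Prices that support one optimal dispatch support all of them.*

*Proof.* See Appendix A.

## III. Thresholds of the Optimal WDP Dispatch

### A. The Dichotomy

Call the plant *stationary* if $c_n$, $\eta_n$ and $\pi_n^\pm$ do not depend on $n$. Let $U$ be the relatively open subset of $[\pi^-,\pi^+]\times(\pi^w,\infty)$ on which at least one unit is interior. We draw $\mu$ horizontally. A stationary plant is *regular* if:

- **(R1)** $U$ is connected.
- **(R2)** $W$ is constant on no horizontal segment in $U$, and $E$ is constant on no vertical segment in $U$.

By (4), $U$ is a union of two convex sets. So (R1) holds whenever both units are interior at some point of $U$, as in the middle net-zero region of [1]. Condition (R2) is automatic on segments where only one unit is interior. It excludes exact cancellation of the two units' responses along a whole segment.

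**Theorem 1 (Threshold dichotomy).** *Fix a regular stationary plant and any $B,V>0$.*

1. *If $W(\cdot,\lambda)$ is monotone on $[\pi^-,\pi^+]$ for every $\lambda>\pi^w$, then $\Theta_n\le2$ for every horizon, profile and period.*
2. *Otherwise, there is a constant $N_0$, depending only on the plant and tariff, such that for every even $N\ge N_0$ some profile has*
$$\Theta_N\ge2^{(N-N_0)/2}.$$

*Proof.* See Appendix C.

In the storage-free dispatch at water price $\lambda$, the price $\mu$ falls from $\pi^+$ to $\pi^-$ as renewables increase. The test in Theorem 1 therefore asks whether total water output under the policy of [1] is monotone in renewables.

### B. Folds and Operational Insights

A *fold* is a point $(\mu,\lambda)\in U$, with $\pi^-<\mu<\pi^+$, at which $W(\cdot,\lambda)$ has a local extremum. A *staircase* is a sequence $(\bar\mu_1,\bar\lambda_1,\dots,\bar\mu_m,\bar\lambda_m,\bar\mu_{m+1})$ with these properties:

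- $\pi^w<\bar\lambda_1<\dots<\bar\lambda_m$, and consecutive $\bar\mu_k$ differ.
- $\bar\mu_1,\dots,\bar\mu_m\in(\pi^-,\pi^+)$, and $\bar\mu_{m+1}\in\{\pi^-,\pi^+\}$.
- The *corners* $(\bar\mu_k,\bar\lambda_k)$ and $(\bar\mu_{k+1},\bar\lambda_k)$ lie in $U$, and (R2) holds near them.

**Lemma 2 (Doubling).** *Fix a stationary plant and $B,V>0$. If $K$ of the corners $(\bar\mu_k,\bar\lambda_k)$ of a staircase are folds, then some profile with $N=2m$ has $\Theta_N\ge2^K$.*

*Proof.* See Appendix B.

In the construction, the battery is at a limit after each odd period, so a change in $s$ travels onward as water. The tank is full after each even period, so the change travels onward as electricity. At each fold, all later periods run through their responses once forward and once backward.

## IV. Special Cases and Approximate Dispatch

This section assumes neither stationarity nor regularity.

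### A. Special Technology Cases

**Proposition 1 (Removing a device).**

1. *We have $\Theta_n\le2$ if $V=0$. The same holds if all the $W_n$ are nonincreasing in $\mu$, or all are nondecreasing, on the price ranges of Lemma 1. This includes RODP-only and TDP-only plants.*
2. *Suppose $B=0$, and every function $W_1(\cdot,\lambda)$ and $E_n(\pi_n^\pm,\cdot)$ has at most $\ell$ monotone pieces on those ranges. Then $\Theta_n\le2\ell^2$.*

*Proof.* See Appendix D.

### B. Profit under Approximate Threshold Policies

Let $s$ range over a closed interval $S$ of length $L>0$, and put $\Delta\pi=\pi_1^+-\pi_1^-$. A *threshold policy with $R$ regions* assigns a feasible dispatch to each $s\in S$, with every setpoint monotone on each of $R$ consecutive closed intervals covering $S$. The rule within a region need not be affine. The policy is *$\delta$-optimal* if it loses at most $\delta$ in profit at every $s\in S$.

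**Theorem 2 (Size of near-optimal policies).** *Fix $L$, $\delta>0$, $\pi^w$ and the first period's tariff.*

1. *Every instance has a $\delta$-optimal threshold policy with at most $\big\lceil\sqrt{L\Delta\pi/(4\delta)}\,\big\rceil$ regions, affine on each.*
2. *For every integer $M$ with $2\le M<\sqrt{L\Delta\pi/(8\delta)}$, there is an instance with nonnegative renewables and $N=2\lceil\log_2M\rceil$ in which every $\delta$-optimal threshold policy has at least $M$ regions.*

*Proof.* See Appendix E.

In the example behind part 2, the last period's TDP crosses its operating range $M$ times as $s$ increases. The next result gives the exact limit that cost curvature places on such swings.

**Proposition 2 (Total movement).** *If $c_n$ is $\kappa$-strongly convex, the optimal $w_n^h$ has total variation at most $\sqrt{L\Delta\pi/\kappa}$ on $S$. The bound cannot be improved by any constant factor.*

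*Proof.* See Appendix F.

A fixed strongly convex TDP can thus reverse exponentially often on $S$ only if most reversals are exponentially small. Theorem 1 concerns the size of the exact policy, whereas Theorem 2 concerns profit.

## V. Numerical Example

The base case of [1] has $\eta=90$ m³/MWh, $\overline w^h=3000$ m³/h and $\overline w^r=8333$ m³/h. For fuel input $\varphi$ and electricity input $q$,
$$
C^h(\varphi)=0.008\varphi^2+4\varphi,\qquad f^h(\varphi)=5\varphi-0.001065\varphi^2,\qquad f^r(q)=300q-1.865q^2 .
$$
We take zero minimum flows and the off-peak tariff of [1]: $\pi^-=100$ and $\pi^+=200$ dollars per MWh, and $\pi^w=1$ dollar per m³.

**Theorem 3 (Base-case plant).** *For any $B,V>0$ and even $N$, this plant has a profile for which*

1. *$\Theta_N\ge2^{N/2}$, and*
2. *the optimal pair $(w_1^h,w_1^r)$ is nondifferentiable at $2^{N/2-1}$ or more values of $s$.*

*All renewable levels involved lie between 0 and 14 MWh. Conversely, every profile has $\Theta_n\le2^{O(N)}$.*

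*Proof.* See Appendix G.

For 24 hourly periods, the last hour can change mode 4096 times as the first hour's renewables increase. Raising import prices before the last period does not affect the construction, so it also applies with the evening peak of [1].

For comparison, take $L=37.6$ MWh, the peak solar output in [1], with $\Delta\pi=100$ and a tolerance of one dollar. By Theorem 2, 31 regions suffice for every plant and horizon, and some ten-period instance needs 21.

## VI. Conclusion

With a battery, a tank and binding water demand, non-monotone water output makes a regular stationary plant's exact threshold list exponentially long in the worst case. Removing either desalination technology eliminates the effect. Approximation gives a bound independent of the horizon, and its order $\delta^{-1/2}$ is optimal over plants with time-varying data.

These bounds concern precomputed policies and specially chosen profiles. For any one value of $s$, (2) remains a convex program of size $O(N)$. We have not determined the exact exponential growth rate or treated storage losses.

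## References

[1] A. S. Alahmed, A. Botterud and S. Amin, "Optimal scheduling of electricity and water in renewable-colocated desalination plants," arXiv:2601.02243, 2026.

[2] G. Zhao and A. S. Alahmed, "Optimal dispatch of a hydrogen-colocated renewable-powered desalination plant," arXiv:2609.09868, 2026.

[3] R. Girard, "Exact value functions and sensitivities for energy storage by fast Legendre transforms," arXiv:2610.31213, 2026.

[4] A. Bhattacharya, J. P. Kharoufeh and B. Zeng, "Structured storage policies for energy distribution networks," *IISE Trans.*, 2018.

[5] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[6] N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms," *Math. Program.*, vol. 5, 1973.

[7] K. G. Murty, "Computational complexity of parametric linear programming," *Math. Program.*, vol. 19, 1980.

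[8] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," *Proc. ICML*, 2012.

[9] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Econ. Theory*, vol. 40, 1986.

[10] K. Nishimura and M. Yano, "Chaotic solutions in dynamic linear programming," *Chaos Solitons Fractals*, vol. 7, 1996.

[11] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Netw.*, vol. 94, 2017.

[12] G. Rote, "The convergence rate of the sandwich algorithm for approximating convex functions," *Computing*, vol. 48, 1992.

[13] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.

## Appendix: Mathematical Proofs

### A. Proof of Lemma 1

For later use, we allow $c_n$ and $e$ to be convex without being strictly convex. We also allow any convex $P_n$ with slopes in $[\pi_n^-,\pi_n^+]$. Write $P_n^*$ for its conjugate, which vanishes on that interval for the net-metering tariff.

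For a feasible dispatch and prices in the stated ranges,
$$
-P_n(z_n)\le P_n^*(\mu_n)-\mu_nz_n,\qquad \pi^wy_n\le\lambda_ny_n-(\lambda_n-\pi^w)\mathcal W_n .
$$
Since $b_0=b_N=B$,
$$
\sum_n\mu_n(b_{n-1}-b_n)=\sum_{n<N}(\mu_n-\mu_{n+1})(B-b_n),
$$
and likewise for the tank. Substituting (1) and using (3) gives $\Pi\le D$, where
$$
\begin{aligned}
D={}&\sum_n\big[H_n(\mu_n,\lambda_n)+\mu_ns_n+P_n^*(\mu_n)-(\lambda_n-\pi^w)\mathcal W_n\big]\\
&+\sum_{n<N}\big(B[\mu_n-\mu_{n+1}]^++V[\lambda_n-\lambda_{n+1}]^+\big).
\end{aligned}\tag{5}
$$
The gap $D-\Pi$ is a sum of nonnegative terms, which all vanish exactly when (a)–(d) hold. This proves sufficiency.

Conversely, the constraints are linear and $\Pi$ extends to a finite concave function, so KKT multipliers exist at an optimum. Let $\lambda_n-\pi^w$ be the demand multiplier, and let $\mu_n\in\partial P_n(z_n)$ be the subgradient in the stationarity condition. The dispatch then maximizes the separable concave function $\sum_n(\lambda_ny_n-\mu_nz_n-c_n)$ over the operating and storage limits. This gives (a)–(d).

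Hence $\min D=\max\Pi$, and every minimizer of $D$ supports every optimal dispatch. ∎

If $c_n$ is $\kappa$-strongly convex and $\widetilde w_n^h$ attains (3) at $(\mu_n,\lambda_n)$, the term belonging to (a) also gives
$$
D-\Pi\ge\tfrac\kappa2\,(w_n^h-\widetilde w_n^h)^2. \tag{6}
$$

### B. Proof of Lemma 2

Write the staircase as $(\bar p_0,\dots,\bar p_N)$. For a nearby sequence $(p_0,\dots,p_N)$, assign prices and name the outputs as follows:
$$
\begin{array}{lll}
n\text{ odd:}&(\mu_n,\lambda_n)=(p_{n-1},p_n),&(X_n,Y_n)=(E,W);\\
n\text{ even:}&(\lambda_n,\mu_n)=(p_{n-1},p_n),&(X_n,Y_n)=(W,E).
\end{array}
$$
Then $(X_n,Y_n)$ is the gradient of a convex function of $(p_{n-1},p_n)$. By (4), $Y_n$ is strictly increasing in $p_n$ while the prices lie in $U$.

Fix $\epsilon>0$ with $2\epsilon\le\min\{B,V\}$ and $\epsilon<W$ at every corner. This is possible because $W>0$ on $U$. Put $I_N=\{\bar p_N\}$. For $n<N$, take closed intervals $I_n$ centered at $\bar p_n$, small enough that:

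- $I_{n-1}$ and $I_{n+1}$ are disjoint;
- water intervals lie above $\pi^w$, and electricity intervals other than $I_N$ lie in $(\pi^-,\pi^+)$;
- on each box $I_{n-1}\times I_n$, the prices lie in $U$, (R2) holds, and $E$ and $W$ vary by at most $\epsilon$.

*Step 1: Balance equations.* Process $n=1,\dots,N-1$ in order. By (R2), $Y_n(\cdot,\bar p_n)$ is nonconstant on $I_{n-1}$. Choose a level $u_n$ and a closed subinterval, called a *branch*, at whose ends $Y_n(\cdot,\bar p_n)-u_n$ has strictly opposite signs.

At a fold, choose two disjoint branches for the same level, one strictly on each side of $\bar p_{n-1}$. They exist because (R2) gives values strictly below a local maximum, or strictly above a local minimum, on both sides.

Set $d_n=u_n+X_{n+1}(\bar p_n,\bar p_{n+1})$ and
$$
F_n(p_{n-1},p_n,p_{n+1})=Y_n(p_{n-1},p_n)+X_{n+1}(p_n,p_{n+1})-d_n .
$$
Shrink $I_n$ and $I_{n+1}$ about their centers until $F_n$ keeps its strict signs at the branch ends for all $(p_n,p_{n+1})\in I_n\times I_{n+1}$. This leaves $I_0,\dots,I_{n-1}$ unchanged and preserves all earlier requirements.

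Finally, (R2) gives interior points $\lambda^0,\lambda^1$ of $I_{N-1}$ at which $E(\bar p_N,\cdot)$ takes different values. Set $d_N=E(\bar p_N,\lambda^0)$. Label the two points so that $d_N-E(\bar p_N,\lambda^1)$ is positive if $\bar p_N=\pi^+$ and negative if $\bar p_N=\pi^-$.

*Step 2: Counting solutions.* A *tail from $n$* is a sequence $(p_n,\dots,p_N)\in I_n\times\dots\times I_N$ with $F_i=0$ for $n<i<N$ and $p_{N-1}\in\{\lambda^0,\lambda^1\}$. Its *type* is 0 or 1 accordingly. For the difference of two tails from $n$, monotonicity of gradients gives
$$
0\le\sum_{i=n+1}^N(\Delta p_{i-1}\,\Delta X_i+\Delta p_i\,\Delta Y_i)=\Delta p_n\,\Delta X_{n+1}. \tag{7}
$$
The equality uses $\Delta Y_i+\Delta X_{i+1}=0$ and $\Delta p_N=0$.

We construct lists of tails ordered by strictly increasing first entry. The two tails from $N-1$ form a list with one change of type.

Suppose a list of tails from $n\ge1$ has $a$ changes of type. By (7) and the strict monotonicity of $Y_n$, the functions $F_n(\cdot,p_n,p_{n+1})$ increase strictly, pointwise, along the list. On a given branch, all have one sign at the left end and the opposite sign at the right end. Their leftmost zeros therefore exist. These zeros strictly decrease along the list if the left sign is negative, and strictly increase if it is positive.

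Prepending these zeros gives, for each branch, a list of tails from $n-1$ with $a$ changes of type. At a fold, the two disjoint branches together give at least $2a$ changes. We end with a list of tails from 0 having at least $2^K$ changes.

*Step 3: The profile.* Fix the following storage levels, independently of the tail. For even $n$, put $v_n=V$. For odd $n$, put $b_n=B$ if $\bar p_{n+1}>\bar p_{n-1}$, and $b_n=0$ otherwise.

For even $n<N$, let $\bar b_n$ be the point of $[0,B]$ at distance $\epsilon$ from $b_{n-1}$. Define
$$
\begin{array}{lll}
n\text{ odd:}&\mathcal W_n=u_n+\epsilon,&\mathcal W_{n+1}=d_n-u_n-\epsilon;\\
n<N\text{ even:}&s_n=\bar b_n-b_{n-1}-u_n,&s_{n+1}=b_{n+1}-\bar b_n+u_n-d_n,
\end{array}
$$
and $s_N=B-b_{N-1}-d_N$. The demands are positive by the choice of $\epsilon$.

Given a tail from 0, use the setpoints determined by its prices, and put
$$
\begin{gathered}
s=b_1-B-X_1,\\
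v_n=V-\epsilon+Y_n-u_n\quad(n\text{ odd}),\qquad b_n=\bar b_n+Y_n-u_n\quad(n<N\text{ even}).
\end{gathered}
$$
These levels are feasible because $|Y_n-u_n|\le\epsilon$. Substituting into (1) and using $F_n=0$ gives
$$
y_n=\mathcal W_n\ \text{ for all } n,\qquad z_n=0\ \text{ for } n<N,\qquad z_N=d_N-Y_N .
$$
So (a)–(c) hold. Between consecutive periods, one price is unchanged and the other commodity's store is at the limit required by (d). The dispatch is therefore optimal, and $z_N=0$ exactly for tails of type 0.

By Lemma 1, every optimum at this $s$ has the same setpoints and has $z_n=0$ for $n<N$. Summing the electricity balances shows that it has the same $z_N$. Tails of different types thus have different values of $s$. By (7), $s$ is nonincreasing along the list. Hence $\Theta_N\ge2^K$. ∎

### C. Proof of Theorem 1

Suppose first that there is no fold. On a horizontal segment in $U$, two equal values of $W$ would enclose a local extremum, so $W$ is strictly monotone there. The direction is locally constant by continuity, and hence constant on $U$ by (R1).

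The rest of each horizontal line consists of finitely many intervals on which both units are at limits and $W$ is constant. So $W(\cdot,\lambda)$ is monotone in one common direction for all $\lambda\ge\pi^w$. Proposition 1 gives $\Theta_n\le2$.

Suppose instead that there is a fold. By (R2), $W$ is not monotone on the horizontal line through it, so it remains to prove the bound in part 2. We treat a local maximum; a minimum is symmetric.

By (R2) and continuity, there is a closed rectangle $[\alpha,\beta]\times\Lambda\subset U$, with $\pi^-<\alpha<\beta<\pi^+$ and $\Lambda$ of positive length, such that for every $\lambda\in\Lambda$ all maximizers of $W(\cdot,\lambda)$ on $[\alpha,\beta]$ are interior. These maximizers are folds.

Let $\Lambda_\mu$ be the closed set of $\lambda\in\Lambda$ for which $\mu$ is a maximizer. This set has empty interior. Indeed, if $[\lambda,\lambda']\subset\Lambda_\mu$, then
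$$
H(\cdot,\lambda')-H(\cdot,\lambda)=\int_\lambda^{\lambda'}W(\cdot,t)\,dt
$$
has an interior maximum at $\mu$. Differentiating gives $E(\mu,\lambda')=E(\mu,\lambda)$. The same holds for every subinterval, contradicting (R2).

Finitely many sets $\Lambda_\mu$ therefore cannot cover the interior of $\Lambda$. For any $K$, we can choose successively $K$ folds inside the rectangle with distinct $\mu$-coordinates and distinct $\lambda$-coordinates. Order them by increasing $\lambda$, and append the point $(\beta,\max\Lambda)$.

From this point, a segment in $U$ with increasing $\lambda$ reaches a grid price. If the RODP is interior there, keep $\lambda/\mu$ fixed and raise $\mu$ to $\pi^+$. Otherwise, keep $\lambda+\mu/\eta$ fixed and lower $\mu$ to $\pi^-$.

Divide this segment into $j$ equal steps and append their endpoints, dropping the last $\lambda$-coordinate. By compactness, for a large $j$ independent of $K$, all corners lie in $U$. We obtain a staircase with $m=K+j$. Lemma 2 proves the claim with $N_0=2j$. ∎

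### D. Proof of Proposition 1

*Part 1.* Replace $P_n$ by
$$
P_n^\epsilon(z)=\tfrac12(\pi_n^++\pi_n^-)z+\tfrac12(\pi_n^+-\pi_n^-)\sqrt{z^2+\epsilon^2}.
$$
By Lemma 1, the optimal $z_n$ and $\mu_n=(P_n^\epsilon)'(z_n)$ are now unique.

Let $\omega$ and $\omega'$ minimize (5) at $s<s'$. We form two new price vectors. The vector $\omega^\vee$ has electricity prices $\max\{\mu_n,\mu_n'\}$, and $\omega^\wedge$ has $\min\{\mu_n,\mu_n'\}$. The water prices $\lambda_n,\lambda_n'$ are divided between them as follows:

- If all $W_n$ are nonincreasing in $\mu$, give the larger to $\omega^\vee$.
- If all are nondecreasing, give the smaller to $\omega^\vee$.
- If $V=0$, keep each water price with its original electricity price.

In each case the sum of the $H_n$ terms does not increase, because $W_n=\partial H_n/\partial\lambda$. Neither does the sum of the storage terms, because a convex function of a difference is submodular. The sum of the terms $s\mu_1$ does not increase, because $s<s'$. Other terms are unchanged in sum. Thus
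$$
D(\omega^\vee;s)+D(\omega^\wedge;s')\le D(\omega;s)+D(\omega';s').
$$
So $\omega^\wedge$ is optimal at $s'$. Uniqueness gives $\mu_n'\le\mu_n$, and hence each $z_n$ is nonincreasing in $s$.

Let $\epsilon\to0$. By Helly's selection theorem, a subsequence of these locally uniformly bounded monotone functions converges pointwise. At each $s$, compactness gives an optimal dispatch of (2) with the limiting exchanges. Their signs change at most twice.

*Part 2.* An optimum that imports in period 1 still satisfies Lemma 1 at every smaller $s$. The same holds for exports and larger $s$, so $\Theta_1\le2$.

Let $n\ge2$. Since $B=0$, period $n$ imports exactly when $E_n(\pi_n^+,\lambda_n)+s_n<0$, and exports exactly when $E_n(\pi_n^-,\lambda_n)+s_n>0$. Its mode changes at most $2\ell$ times as $\lambda_n$ increases.

Minimizing (5) over all prices except $\lambda_1$ gives $\Phi(\lambda_1;s)+\Psi(\lambda_1)$. Here
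$$\Phi(\lambda;s)=\min_{\mu\in[\pi_1^-,\pi_1^+]}\,[H_1(\mu,\lambda)+\mu s],$$
and $\Psi$ is convex and independent of $s$. Let $\lambda_1(s)$ be the least minimizer.

After the electricity prices are minimized out, (5) is submodular in the water prices. Its least minimizer over $(\lambda_2,\dots,\lambda_N)$ is therefore a nondecreasing function of $\lambda_1$ alone, by the exchange argument above. So the mode is determined by at most $2\ell$ tests of the form $\lambda_1(s)>a$ or $\lambda_1(s)\ge a$.

For $a\ge\pi^w$, the first test is equivalent to
$$W_1(\mu(s),a)+\Psi'_+(a)<0,$$
where $\mu(s)$ attains $\Phi(a;s)$ and is nonincreasing in $s$. Its outcome changes at most $\ell$ times. On any finite set of values of $s$, the second test is constant or agrees with a test of the first form. Hence $\Theta_n\le2\ell^2$. ∎

### E. Proof of Theorem 2

*Part 1.* The optimal profit $J(s)$ is concave, with slopes in $[\pi_1^-,\pi_1^+]$. The increasing function $s/L-J'_+(s)/\Delta\pi$ rises by at most 2 on $S$. Cut $S$ where this function passes equally spaced levels. This gives at most $R$ intervals, each with length $l$ and interior slope decrease $\sigma$ satisfying
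$$l/L+\sigma/\Delta\pi\le2/R.$$

On each interval, interpolate linearly between optimal dispatches at the endpoints. The result is feasible, and by concavity it earns at least the chord of $J$. The two endpoint tangents bound the loss by $l\sigma/4\le L\Delta\pi/(4R^2)$.

*Part 2.* Let $K=\lceil\log_2M\rceil$ and $N=2K$. Choose the energy unit so that $L=M2^{1-K}\in(1,2]$. Then choose the water unit so that $\pi^w\le\pi^-:=\pi_1^-$. Periods after the first have export price $\pi^-$ and import price $\hat\pi=\pi^-+3\Delta\pi$. Define
$$
a_k=4^{1-k}\Delta\pi/L,\qquad \gamma_1=\pi^-+a_1,\qquad \gamma_{k+1}=\gamma_k+a_k+a_{k+1}.
$$
The intervals $[\gamma_k-a_k,\gamma_k+a_k]$ are consecutive and lie in $[\pi^-,\hat\pi]$.

We first drop strict convexity. Take $w^h\in[0,1]$, $w^r\in[2,3]$, $e(w)=w$, $B=2$ and $V=1$. For $s\in S=[3-L,3]$, put
$$
x_1=s-2,\qquad x_{k+1}=1-2|x_k|.
$$
All $x_k$ lie in $[-1,1]$. The first four rows of the table specify the instance, and the others give a dispatch and prices.

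| | $n=2k-1$ | $n=2k$ |
|---|---|---|
| $\eta_n$ | $1$ | $1/2$ |
| $c_n(w)$ | $2\gamma_kw$ | $(3\gamma_k+2a_k)w$ |
| $s_n$ for $n>1$ | $3$ | $0$ |
| $\mathcal W_n$ | $3$ | $2$ |
| $w_n^h$ | $[x_k]^-$ | $1-\lvert x_k\rvert$ |
| $w_n^r$ | $2+[x_k]^+$ | $2$ |
| $b_n$ | $2$ | $1+x_{k+1}$ |
| $v_n$ | $\lvert x_k\rvert$ | $1$ |
| $\mu_n$ | $\gamma_k-a_kx_k$ | $\gamma_{k+1}-a_{k+1}x_{k+1}$ |
| $\lambda_n$ | $\gamma_k-a_k\lvert x_k\rvert$ | $\gamma_k-a_k\lvert x_k\rvert$ |

In the last period, replace three entries:
$$
b_N=2,\qquad\mu_N=\hat\pi,\qquad c_N(w)=(\gamma_K-a_K+2\hat\pi)w+\tfrac12a_Kw^2 .
$$
Substitution gives $y_n=\mathcal W_n$, $z_n=0$ for $n<N$, and $z_N=2|x_K|\ge0$. All prices are in range; in particular, $\mu_1\in[\pi^-,\pi^-+a_1L]=[\pi_1^-,\pi_1^+]$. So (b) and (c) hold. Both price sequences are nondecreasing, and each rises only when its store is full, so (d) holds.

To check (a) in an odd period, note that the marginal gains of the TDP and RODP are
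$$
\lambda_n+\mu_n-2\gamma_k=-2a_k[x_k]^+,\qquad \lambda_n-\mu_n=-2a_k[x_k]^- .
$$
Each is nonpositive and vanishes when its unit is above the minimum. In an even period, $\lambda_n\le\mu_n$, so minimum RODP output is optimal. Also $\lambda_n+2\mu_n=c_n'(w_n^h)$, using $a_k=4a_{k+1}$ when $n<N$. The dispatch is therefore optimal.

The number $x_{K+1}$ is the $K$-th tent-map iterate of $x_1$. Hence the optimal $w_N^h=(1+x_{K+1})/2$ alternates between 0 and 1 at the points
$$s=3-j2^{1-K},\qquad j=0,\dots,M.$$
The curvature of $c_N$ is
$$
\kappa=a_K=L\Delta\pi/M^2>8\delta. \tag{8}
$$
By (6), a dispatch losing less than $\kappa/8$ has $w_N^h$ at distance less than $1/2$ from its optimal value. A policy with such losses is alternately below and above $1/2$ at these $M+1$ points. The truth value of $w_N^h>1/2$ changes at most once in each region, so there are at least $M$ regions.

Finally, add $\xi w^2$ to $e$ and to every $c_n$. This restores strict convexity, preserves the feasible set, and changes profits uniformly by $O(\xi)$. For small $\xi>0$, a $\delta$-optimal policy for the new plant loses less than $\kappa/8$ in the old one. ∎

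### F. Proof of Proposition 2

Let $s<s'$ have optimal setpoints $w,w'$ for the TDP in period $n$, and supporting first-period prices $\mu_1,\mu_1'$. Apply (6) at $s'$, using the prices that are optimal at $s$:
$$
J(s)+\mu_1(s'-s)-J(s')\ge\tfrac\kappa2(w'-w)^2 .
$$
Interchanging $s$ and $s'$ and adding gives
$$\kappa(w'-w)^2\le(s'-s)(\mu_1-\mu_1').$$
Take square roots and sum over a partition of $S$. The Cauchy–Schwarz inequality gives the bound.

The unperturbed example in Appendix E has variation $M=\sqrt{L\Delta\pi/\kappa}$, by (8). By (6), the optimal $w_N^h$ of its strictly convex perturbations converges uniformly to that of the example as $\xi\to0$. So the constant is sharp. ∎

### G. Proof of Theorem 3

*Price responses.* Work in the rectangle $160\le\mu\le200$, $1\le\lambda\le1.05$, and put $x=\lambda+\mu/90\in[2.77,3.28]$. The TDP's first-order condition gives
$$
\varphi=\frac{5x-4}{0.016+0.00213x},\qquad
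\frac{\partial w^h}{\partial\mu}=\frac{0.08852^2}{90\,(0.016+0.00213x)^3}\in(0,9),
$$
and $2000<w^h<2400$. The TDP is thus interior throughout.

Let $r=\sqrt{300^2-7.46\cdot8333}\approx166.84$. The RODP is at its maximum when $\mu\le r\lambda$. When $\mu>r\lambda$, it is interior, with
$$
w^r=\frac{300^2-(\mu/\lambda)^2}{7.46},\qquad \frac{\partial w^r}{\partial\mu}=-\frac{\mu}{3.73\lambda^2}<-42 .
$$
So $H$ is smooth off the ray $\mu=r\lambda$. Its mixed derivative $\partial_\mu W=\partial_\lambda E$ is positive to the left of the ray and negative to the right. Hence (R2) holds in the rectangle, and the ray's points with $\lambda>1$ are folds.

*Mode thresholds.* Put $m=N/2$. Choose $1<\bar\lambda_1<\dots<\bar\lambda_m<1.05$, and set $\bar\mu_k=r\bar\lambda_k$ and $\bar\mu_{m+1}=200$. Lemma 2 gives $\Theta_N\ge2^m$.

The RODP consumes between 26.8 and 35.8 MWh in the rectangle, so $0.1<-E<13.6$. The constructed battery levels stay within $2\epsilon$ of $B$. For small $\epsilon$, (1) therefore places all renewable levels in $(0,14)$.

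*First-period kinks.* In Appendix B, take the intervals small enough that the boxes of even periods miss the ray. For odd $n$, shrink $I_n$ in Step 1 so that the product of each branch with $I_n$ misses it too.

The final list contains $2^m$ tails of type 0. Half have $p_0$ in the right-hand branch, where both units are interior in period 1. There, (4) makes the map from prices to setpoints injective and a local diffeomorphism. Optimal setpoints are unique, so these $2^{m-1}$ tails have distinct values of $s$.

Fix one such tail, with renewable level $s^*$. Near its terminal prices, condition (b) holds on the two arcs
$$
\{\mu_N=200,\ \lambda_N\ge\lambda^0\}\qquad\text{and}\qquad\{E(\mu_N,\lambda_N)=d_N,\ \mu_N\le200\}.
$$
Their tangents at the common endpoint are linearly independent, because $\partial_\lambda E\ne0$.

Both $\partial F_n/\partial p_{n-1}$ and $\partial F_n/\partial p_{n+1}$ are nonzero mixed derivatives of $H$. Thus $F_n=0$ defines a local diffeomorphism $(p_n,p_{n+1})\mapsto(p_{n-1},p_n)$. The formulas of Step 3 turn the resulting nearby price sequences into optimal dispatches for the same profile.

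Composing these maps gives two arcs of optimal first-period setpoints with linearly independent tangents. Along each, $s=-E(\mu_1,\lambda_1)$ is a smooth function of the arc parameter. If the optimal pair were differentiable at $s^*$, both tangents would be multiples of its derivative, a contradiction.

*Upper bound.* Use $s$, fuel inputs, RODP electricity inputs, storage levels and prices as variables. Feasibility, conditions (a)–(d) and all modes are determined by the signs of $O(N)$ polynomials of degree at most two in $O(N)$ variables.

Fix one of the $3^{O(N)}$ sign patterns. Replace each strict inequality $\pm g>0$ by $\pm t^2g=1$, with a new variable $t$. Milnor's theorem [13] states that a real variety in $\mathbb R^k$, defined by polynomials of degree at most $d$, has at most $d(2d-1)^{k-1}$ connected components. Here $d=4$ and $k=O(N)$.

The patterns satisfying Lemma 1 therefore have $2^{O(N)}$ components in total. Each projects to an interval of $s$ that admits optimal dispatches with constant modes. These intervals cover the line, so $\Theta_n\le2^{O(N)}$. ∎
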